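# THE MINIMAX RISK OF GAUSSIAN-DESIGN REGRESSION HAS AN EXACT LIMIT UNDER RESPONSE CONTAMINATION OF ORDER $(p/n)^{1/2}$

Claude

*Autonomous unpublished manuscript*

How much efficiency must a regression estimator give up in order to resist outliers? We answer this question, over all estimators, for a linear model with standard normal design and a known, regular error density. Each response is contaminated with probability $r(p/n)^{1/2}$, in a way that may depend arbitrarily on its design point. If $p\to\infty$ and $p/n\to0$, the minimax risk for truncated squared error is asymptotic to $\{J^{-1}+B(r)\}p/n$, where $J$ is the Fisher information and $B(r)$ is given by a variational formula. One randomized estimator, which takes exponential time, attains this risk for every $r$ and so is fully efficient at the model. For double exponential errors the formula reduces to a convex program over functions of one variable, and the one-step $L_1$ estimator is minimax if and only if $r\le r_*\approx3.15$.

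## 1. Introduction.

We work with the linear model

$$Y_i=x_i'\beta+u_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the pairs $(x_i,u_i)$ are i.i.d., $x_i\sim N(0,I_p)$, and the conditional law of $u_i$ given $x_i=x$ is

$$(1-\varepsilon)F+\varepsilon H_x.\tag{1.2}$$

Here $F$ is known, with density $f$, score $s=-f'/f$ and information $J=\int s^2\,dF$. The Markov kernel $H$ is arbitrary and unknown.

He and Portnoy (1992) showed that deleting large residuals and refitting by least squares does not make a slowly converging robust estimator efficient. They discussed three remedies: one-step $M$ estimators, a growing cut-off, and switching between two estimators. They left open which way of fitting the model is best. A precise form of that question asks for the smallest possible maximum risk over (1.2), including its constant, since efficiency is a matter of constants.

Exact answers are available within classes of estimators. For fixed $p$ and $\varepsilon$ of order $n^{-1/2}$, Huber (1983), Bickel (1984) and Rieder (1994) optimize over $M$-type or asymptotically linear estimators. Donoho and Montanari (2015) treat Huber's $M$ estimators for growing $p$, with errors independent of the design. Over all estimators, the results for growing $p$ leave a constant factor undetermined. Gao (2020) found the minimax rate when the design is also contaminated, and Diakonikolas, Kane, Pensia and Pittas (2023) nearly attained it in polynomial time. Diakonikolas, Gao, Kane, Pensia and Xie (2026) found the rate when only the responses are contaminated. For a normal mean, Dalalyan and Minasyan (2022) obtained the sharp constant when the contamination is negligible beside the sampling error. We know of no exact constant for (1.1)–(1.2) when the two are comparable, which is where efficiency and robustness compete.

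This paper finds that constant. Put $\eta=(p/n)^{1/2}$ and $\varepsilon=r\eta$. Let $z\sim N(0,I_k)$ and $u\sim F$ be independent. A *profile of radius $r$* is a square integrable function $g(z,u)$, in any finite dimension $k$, such that

$$g\ge-r,\qquad\int g(z,u)\,F(du)=0\quad\text{for all }z.$$

Split it into a part that imitates a change of $\beta$ and a remainder:

$$m_g=J^{-1}E\{z\,s(u)g(z,u)\},\qquad g^\circ=g-(m_g'z)s(u).$$

For square integrable $G$ and a symmetric matrix $0\preceq\rho\prec I$, define

$$\xi_G(\rho)=E\,G(z,u)G(\tilde z,u),\qquad\Phi_G(\rho)=\xi_G(\rho)+\operatorname{tr}\rho+\log\det(I-\rho),$$

where $z$ and $\tilde z$ are jointly normal, each $N(0,I_k)$, with cross-covariance $\rho$. Finally let

$$D(G,a)=\min\{a'(I-\rho)a:\rho\text{ maximizes }\Phi_G\},\qquad B(r)=\sup_gD(g^\circ,m_g),\tag{1.3}$$

the supremum being over profiles of radius $r$. Suppose that $p\to\infty$, $p/n\to0$ and $f$ satisfies Condition F below. Theorem 1 then says that the minimax risk for truncated squared error is asymptotically $\{J^{-1}+B(r)\}p/n$, and that one estimator attains it for all $r$ at once.

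The double exponential density shows, heuristically, where (1.3) comes from. Let the outliers have the usual magnitudes but the sign of $v'x$, for an unknown unit vector $v$. This multiplies the density of $(x,u)$ by $1+\varepsilon\operatorname{sign}(v'x)\operatorname{sign}u$. The part linear in $x$ looks like a shift of $\beta$ by $\varepsilon(2/\pi)^{1/2}v$. The shift can be undone only by locating $v$ from the nonlinear part. In units of $p/2$, reaching squared correlation $q$ with $v$ gains $(2r^2/\pi)(\arcsin q-q)$ in log likelihood and costs

$$\Xi(q)=-q-\log(1-q).$$

If the cost always exceeds the gain, the bias cannot be removed. Otherwise part of it can.

Section 3 evaluates (1.3). For double exponential errors it proves that the one-step $L_1$ estimator is minimax exactly up to the threshold just described. For normal errors, $B(r)\sim(8/\pi)r^2\log(1/r)$ as $r\to0$, and a one-step Huber estimator attains this leading term. For every $f$ satisfying Condition F, we find the sharp asymptotics of $B(r)$ as $r\to\infty$. There all bounded monotone one-step $M$ estimators lose a factor of order at least $\log r$.

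REMARKS. (1) Our estimator is a benchmark and not a practical method. It is randomized and takes exponential time. Bad leverage points are outside the model.

(2) Let $\tilde\beta$ be any estimator that is uniformly consistent over (1.2), however slowly. Projecting our estimator onto the unit ball about $\tilde\beta$ does not increase its limiting risk, and gives it at least the breakdown point of $\tilde\beta$.

(3) The function $\Phi_G$ comes from spiked tensor models [Lesieur, Miolane, Lelarge, Krzakala and Zdeborová (2017)], and $\Xi$ also governs spherical spin glasses [Talagrand (2006)]. We rely on the limit theorem of Chen, Mourrat and Xia (2022). Hiding outliers in a random direction is a device of Diakonikolas, Kane and Stewart (2017). Lemma 2.2 combines the identity of Verdú (2010) with Lindeberg's method, as in Chatterjee (2006) and Krzakala, Xu and Zdeborová (2016). We also use an energy increment argument in the manner of Frieze and Kannan (1999), and a validation statistic in the spirit of the truncated depth of Diakonikolas, Gao, Kane, Pensia and Xie (2026). What is new is the reduction of a minimax problem with arbitrary $H$ to these Bayes problems, with no loss in the constant.

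## 2. The minimax result.

We state the conditions, prove three lemmas and then give the main theorem.

CONDITION F. The density is positive, $\log f$ is locally absolutely continuous, and
$$|\log f(u-t)-\log f(u)|\le|t|S(u)+Ct^2\quad\text{for all }u,t,$$
where $\int e^{cS^2}dF<\infty$ for some $c>0$.

CONDITION X. The $x_i$ are $N(0,I_p)$, $p\to\infty$ and $p/n\to0$.

REMARK. Condition F holds for the normal density. It also holds whenever $\log f$ is Lipschitz, as for the double exponential, logistic and Student densities. It implies that $f$ is bounded and continuous, $\int s\,dF=0$ and $0<J<\infty$.

For $\varepsilon=r\eta$, the maximum risk of a possibly randomized estimator is

$$\mathcal R_n(\tilde\beta;r,M)=\sup_{\beta,H}E\min\{\eta^{-2}\|\tilde\beta-\beta\|^2,M\}.$$

We truncate the loss because, with positive probability, every response is contaminated.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of functions of an independent standard normal vector and $u\sim F$. Expand $G$ in Hermite tensors of $z$ and an orthonormal basis of $L^2(F)$. This gives matrices $A_l$, with $k^l$ rows and one column for each basis function, such that

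$$E\,G(z,u)G(\tilde z,u)=\sum_{l\ge0}\operatorname{tr}(A_l'\Gamma^{\otimes l}A_l)\tag{2.1}$$

whenever $z$ and $\tilde z$ have cross-covariance $\Gamma$. Thus $\xi_G$ is smooth, $0\le\xi_G\le\|G\|_2^2$, and the maximizers of $\Phi_G$ form a nonempty compact set. Put

$$P_\tau(G,a)=\max_\rho\{\Phi_G(\rho)+\tau a'\rho a\},\qquad D_\tau(G,a)=\|a\|^2-\frac{P_\tau(G,a)-P_0(G,a)}{\tau}.$$

The function $P_\tau$ is convex in $\tau$. Its right derivative at zero is the largest value of $a'\rho a$ among the maximizers of $\Phi_G$. Hence

$$D_\tau(G,a)\uparrow D(G,a)\quad\text{as }\tau\downarrow0.\tag{2.2}$$

For fixed $\tau>0$, $D_\tau$ is continuous in $(G,a)$.

A *frame* is a $p\times k$ matrix $V$ with $V'V=I$. Let $\mu$ be the uniform distribution on frames, and write $G_V(x,u)=G(V'x,u)$. In the *Gaussian experiment for $G$*, one draws $V_0$ from $\mu$ and observes $p^{1/2}G_{V_0}+\mathbb W$, where $\mathbb W$ is white noise for $\langle\cdot,\cdot\rangle$. The log likelihood is

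$$\mathcal L(V)=p\langle G_{V_0},G_V\rangle+p^{1/2}\mathbb W(G_V)-p\|G\|_2^2/2.$$

A *hint of strength $t$* about $V_0a$ is a further, conditionally independent observation $\zeta_t\sim N(tpV_0a,\,tpI_p)$.

**LEMMA 2.1.** *Fix $k$, $a$ and $\tau\ge0$. As $p\to\infty$,*

$$\frac2pE\log\int\exp\{\mathcal L(V)+\zeta_\tau'Va-\tau p\|a\|^2/2\}\,\mu(dV)\to P_\tau(G,a),$$

*uniformly for $G$ in compact subsets of $L^2$. The expectation is the same conditionally on each $V_0$.*

PROOF. The last statement follows from rotation invariance. For the limit we use Theorem 1.1 of Chen, Mourrat and Xia (2022), which after rescaling reads as follows.

> Fix $j$, $d$ and a finite matrix $A$ with $j^d$ rows. For each $N$, let $U$ be a random $N\times j$ matrix with $\operatorname{tr}U'U\le j$. For $t\ge0$ and a $j\times j$ matrix $h\succeq0$, observe $(tN)^{1/2}U^{\otimes d}A$ and $N^{1/2}Uh^{1/2}$, with independent standard normal noise added to every entry. Let $\Lambda_N(t,h)$ be $2/N$ times the log ratio of the marginal density to the pure noise density, evaluated at the observations. Suppose that $E\Lambda_N(0,\cdot)$ converges pointwise to a $C^1$ function $\lambda$, and that $E\sup|\Lambda_N-E\Lambda_N|^2\to0$ on compact sets. Then
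> $$E\Lambda_N(1,0)\to\sup_{Q\succeq0}\inf_{h\succeq0}\{\operatorname{tr}(A'Q^{\otimes d}A)-\operatorname{tr}(Qh)+\lambda(h)\}.\tag{2.3}$$

(i) Suppose the means and covariances of two Gaussian fields differ uniformly by at most $p\omega$. By Gaussian interpolation, the expected logarithms of the integrals of their exponentials differ by at most $2p\omega$. So both sides in the lemma are locally Lipschitz in $G$, uniformly in $p$. We may therefore assume that the $A_l$ have finitely many columns and vanish for $l>d$, where $d\ge2$. We may also replace the signal strength $p$ by $N=p+1$.

The hint amounts to appending the column $\tau^{1/2}a$ to $A_1$, which adds $\tau a'\rho a$ to $\xi_G$. We assume this has been done.

Take $j=k+1$ and $U=\operatorname{diag}(1,V_0)$, with blocks indexed by $0$ and $1$. Let $\iota$ be the coordinate vector of block $0$. Let $A$ have the column blocks $\iota^{\otimes(d-l)}\otimes A_l$, $0\le l\le d$, with each $A_l$ padded by zeros. By (2.1), the resulting log likelihood field has the required mean and covariance. Moreover,

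$$\operatorname{tr}(A'Q^{\otimes d}A)=\sum_lQ_{00}^{d-l}\operatorname{tr}(A_l'Q_{11}^{\otimes l}A_l).\tag{2.4}$$

(ii) We check the concentration hypothesis. The conditional mean of $\Lambda_N$ does not depend on $V_0$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Lambda_N(t,h)=O(1/N)$. On compact sets, $\Lambda_N$ is Lipschitz in $(t^{1/2},h^{1/2})$. Its Lipschitz constant is at most $C(1+N^{-1/2}Z)$, where $Z$ is a finite sum of suprema of absolute values of centered Gaussian fields indexed by frames. These fields have bounded variances and $L^2$-Lipschitz increments. Dudley's bound and Gaussian concentration give $EZ^2=O(N)$. A finite net in $(t,h)$ now yields the hypothesis.

(iii) Next we find $\lambda$. All products $U'\tilde U$ are block diagonal, so the law of $\Lambda_N(0,h)$ depends only on $h_{00}$ and $h_{11}$. With $\mathcal I$ denoting mutual information and $W$ standard normal noise,

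$$E\Lambda_N(0,h)=\operatorname{tr}h-\frac2N\,\mathcal I(V_0;\,N^{1/2}V_0h_{11}^{1/2}+W).$$

For random matrices $X_1,X_2$ and $0<c<1$,

$$\mathcal I(X_1;X_1+W)\le\mathcal I(X_2;X_2+(1-c)^{1/2}W)+E\|X_1-X_2\|_F^2/(2c).$$

Indeed, $X_1+W$ is a sum of conditionally independent noisy observations of $X_2$ and $X_1-X_2$, with noise variances $1-c$ and $c$.

Realize $V_0$ as the polar factor of a $p\times k$ standard normal matrix $X$, so that $E\|X-N^{1/2}V_0\|_F^2=o(N)$. Apply the inequality in both directions, and let $N\to\infty$ and then $c\to0$. This gives

$$\lambda(h)=\operatorname{tr}h-\log\det(I+h_{11}).$$

(iv) Restricting to block diagonal $h$ shows that the infimum of $\lambda(h)-\operatorname{tr}(Qh)$ is $-\infty$ unless $Q_{00}\le1$ and $Q_{11}\prec I$. In that case it is at most $\operatorname{tr}Q_{11}+\log\det(I-Q_{11})$. Equality holds for $Q=\operatorname{diag}(1,\rho)$, the minimum being at $h_{11}=(I-\rho)^{-1}-I$. By (2.4), the limit (2.3) is therefore $P_\tau(G,a)$. □

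For any probability measure $\nu$ on frames, define

$$\hat a(\nu,\zeta)=\frac{\int Va\,e^{\zeta'Va}\nu(dV)}{\int e^{\zeta'Va}\nu(dV)},\qquad\mathcal E_\tau(\nu)=\frac1\tau\int_0^\tau E_\zeta\|\hat a(\nu,\zeta_t)-V_0a\|^2dt,$$

where $E_\zeta$ averages over the hint only. By Gaussian integration by parts,

$$\frac d{dt}E_\zeta\log\int e^{\zeta_t'Va-tp\|a\|^2/2}\nu(dV)=pE_\zeta\{\hat a'V_0a-\|\hat a\|^2/2\}.$$

Integrating gives

$$\mathcal E_\tau(\nu)=\|a\|^2-\frac2{\tau p}E_\zeta\log\int e^{\zeta_\tau'Va-\tau p\|a\|^2/2}\nu(dV).\tag{2.5}$$

This holds whether or not $\nu$ is a correct posterior.

Let $\operatorname{mmse}_p(t)$ be the Bayes risk for $V_0a$ in the Gaussian experiment with a hint of strength $t$. It is nonincreasing in $t$. Take $\nu$ to be the posterior in (2.5). Lemma 2.1 and (2.2) then give

$$\frac1\tau\int_0^\tau\operatorname{mmse}_p(t)\,dt\to D_\tau(G,a),\qquad\limsup_p\operatorname{mmse}_p(t)\le D(G,a)\quad(t>0).\tag{2.6}$$

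**LEMMA 2.2.** *Fix $k$, $a$ and $\tau>0$, and let $V_0$ be a given frame. Let $b_1(V),\dots,b_n(V)$ be i.i.d. random fields, independent of the hints, with $\sup_VEe^{c|b_1(V)|}\le C$. Suppose that, for some number $\kappa$ and all frames $V,\tilde V$,*

$$|\eta^{-1}Eb_1(V)-\kappa-\langle G_{V_0},G_V\rangle|\le\omega,\qquad|\operatorname{Cov}(b_1(V),b_1(\tilde V))-\langle G_V,G_{\tilde V}\rangle|\le\omega.$$

*Put $\nu(dV)\propto\exp\{\eta\sum_ib_i(V)\}\mu(dV)$. Then, as $p\to\infty$ and $\eta\to0$,*

$$|E\mathcal E_\tau(\nu)-D_\tau(G,a)|\le8\omega/\tau+o(1).$$

*For fixed $c$ and $C$, the remainder is uniform over such fields, over $V_0$, and over $G$ in a compact set.*

PROOF. Let $b$ be a centered field with a uniform exponential moment. Let $\sigma$ be a probability measure on frames, and write $\sigma(\cdot)$ for integration. The third derivative of $t\mapsto\log\sigma(e^{tb})$ is at most $8\sigma(|b|^3e^{tb})\sigma(e^{-tb})$ in absolute value. For small $t$, the Cauchy–Schwarz and Jensen inequalities bound its expectation uniformly in $\sigma$. Hence

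$$E\log\sigma(e^{\eta b})=\frac{\eta^2}2\left\{\int Eb(V)^2\,d\sigma-\iint Eb(V)b(\tilde V)\,d\sigma\,d\sigma\right\}+O(\eta^3).\tag{2.7}$$

The expectation of the logarithm in (2.5) is a difference of two expected log integrals against $\mu$, one with the hint and one without. The constant $\kappa$ cancels in this difference.

In each log integral, replace the mean $n\eta Eb_1(V)-p\kappa$ by $p\langle G_{V_0},G_V\rangle$. This costs at most $p\omega$. Then replace the centered fields, one at a time, by independent copies of $\mathbb W(G_V)$. Conditioning on the other fields and using (2.7), each replacement costs at most $\eta^2\omega+O(\eta^3)$.

Since $n\eta^2=p$, the result is $\mathcal L$ up to a constant, and the total cost for each integral is $2p\omega+O(p\eta)$. Now apply Lemma 2.1. □

**LEMMA 2.3.** *For every profile $g$ of radius $r$ and every $\theta\in\mathbb R^k$,*

$$D(g+(\theta'z)s,\theta)\le J^{-1}+B(r).$$

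*The supremum of the left side over bounded profiles of radius $r$ and over $\theta$ equals the right side.*

PROOF. (i) Write $m=m_g$, so that $g+(\theta'z)s=g^\circ+\{(\theta+m)'z\}s$. Every $g^\circ_V$ is orthogonal to all functions $(w'x)s(u)$. So the Gaussian experiment with a hint about $V_0\theta$ splits into three parts with independent noises: the experiment for $g^\circ$, and

$$Z_1\sim N\big(V_0(\theta+m),\,I/(Jp)\big),\qquad Z_2\sim N\big(V_0\theta,\,I/(tp)\big).$$

The difference $Z_1-Z_2$ is a rescaled hint of positive strength about $V_0m$. Let $\hat m$ be the Bayes estimator of $V_0m$ from this hint and the experiment for $g^\circ$. Estimate $V_0\theta$ by $(JZ_1+tZ_2-J\hat m)/(J+t)$.

The noise in $JZ_1+tZ_2$ is independent of the noise in $Z_1-Z_2$. The risk is therefore at most $J^{-1}+E\|\hat m-V_0m\|^2$. By (2.6), its upper limit is at most $J^{-1}+D(g^\circ,m)$. Average the Bayes risks over $0<t<\tau$ and use (2.6) and (2.2) to get the inequality.

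(ii) Adjoin a coordinate $z_0$ on which $g$ does not depend, and take $\theta=(\alpha,-m')'$. Then $G=g+(\theta'z)s=g^\circ+\alpha z_0s$ and

$$\xi_G(\rho)=J\alpha^2\rho_{00}+\xi_{g^\circ}(\rho_{11}).$$

By Fischer's determinant inequality and its equality case, all maximizers of $\Phi_G$ are block diagonal. They have $1-\rho_{00}=(1+J\alpha^2)^{-1}$. Thus

$$D(G,\theta)=\frac{\alpha^2}{1+J\alpha^2}+D(g^\circ,m),$$

and we let $\alpha\to\infty$.

It remains to see that bounded profiles suffice in (1.3). The bounded profiles $\min(g,L)-\int\min(g,L)\,dF$ have radius $r$ and converge to $g$ in $L^2$ as $L\to\infty$. By (2.2), $D$ is lower semicontinuous. □

We can now prove the main theorem. Its upper bound has two ingredients. An arbitrary $H$ acts on the statistics we use as a profile would, so a weak hint would suffice to attain the Bayes risk. The hint can then be guessed, because a small validation sample can check exponentially many guesses.

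**THEOREM 1.** *Under Conditions F and X, $B(r)$ is finite and, for every $r\ge0$,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{\tilde\beta}\mathcal R_n(\tilde\beta;r,M)\ge J^{-1}+B(r).\tag{2.8}$$

*There is one sequence of randomized estimators $\hat\beta$, not depending on $r$ or $M$, such that for all $r\ge0$ and $M>0$,*

$$\limsup_{n\to\infty}\mathcal R_n(\hat\beta;r,M)\le J^{-1}+B(r).\tag{2.9}$$

PROOF. (i) *The lower bound.* Fix a bounded profile $g$ of radius $r$ and $\theta\in\mathbb R^k$, and put $G=g+(\theta'z)s$. Draw $V_0$ from $\mu$ and set $\beta=\eta V_0\theta$. Give $Y$ the conditional density $f(y)\ell(V_0'x,y)$, where

$$\ell(z,y)=(1-\varepsilon)\frac{f(y-\eta\theta'z)}{f(y)}+\eta\{r+g(z,y)\}.$$

This has the form (1.1)–(1.2), since $r+g$ is nonnegative with integral $r$.

Let $b=\eta^{-1}\log\ell$. Condition F gives $|b|\le C(1+\|z\|^2+S(y)^2)$ for small $\eta$. By dominated convergence, $b$ and $(\ell-1)/\eta$ both tend to $G$ in $L^4$ of the product of the normal law and $F$. These functions do not involve the frame. Hence, under $V_0$ and uniformly in all frames,

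$$\eta^{-1}Eb_V=\kappa+\langle G_{V_0},G_V\rangle+o(1),\qquad\operatorname{Cov}(b_V,b_{\tilde V})=\langle G_V,G_{\tilde V}\rangle+o(1),$$

where $\kappa=\eta^{-1}\langle b,1\rangle$. The exponential moment in Lemma 2.2 follows from the bound on $b$ and the Cauchy–Schwarz inequality.

The measure $\nu$ of that lemma is now the true posterior. A hint cannot increase the Bayes risk. So the Bayes risk for $\beta/\eta$ is at least $E\mathcal E_\tau(\nu)$, which tends to $D_\tau(G,\theta)$.

Truncation is irrelevant once $M\ge4\|\theta\|^2$, since an estimator of $\beta/\eta$ may be projected onto the ball of radius $\|\theta\|$. Now (2.2) and Lemma 2.3 give (2.8).

(ii) *The initial estimator.* For the upper bound, fix $r_0\ge1$ and $0<\delta<1$. Split the data into a main sample and two auxiliary samples. Relabel so that the main sample has size $n$ and each of the others has size $n_1=\lceil\delta n\rceil$. This increases $\eta$, so that $\varepsilon\le r\eta$. It costs a factor $1+2\delta+o(1)$ in the risk. All remainders below are uniform in $\beta$, $H$ and $r\le r_0$.

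On the first auxiliary sample, let $\hat\beta_0$ minimize over $b\in\mathbb R^p$ the depth-type criterion

$$\sup_{\|w\|=1}\Big|n_1^{-1}\sum_i\operatorname{sign}(w'x_i)1(Y_i>x_i'b)\Big|.$$

These functions form a class of VC dimension $O(p)$. With probability tending to one, all the averages are therefore within $C(p/n_1)^{1/2}+\varepsilon$ of their expectations under the uncontaminated model.

Those expectations vanish at $b=\beta$. If $\|\beta-b\|=t>0$ and $w=(\beta-b)/t$, the expectation is, with $z\sim N(0,1)$,

$$\tfrac12E\{F(t|z|)-F(-t|z|)\}\ge c\min(t,1).$$

So $\|\hat\beta_0-\beta\|\le K\eta$ with probability tending to one, for some $K=K(r_0,\delta)\ge1$. Together with (2.8), this shows that $B(r)<\infty$.

From now on condition on such a $\hat\beta_0$. Put

$$\theta=(\beta-\hat\beta_0)/\eta\in\mathbb R^p,\qquad e_i=Y_i-x_i'\hat\beta_0.$$

Let $\tilde H_x$ be the law of a contaminated residual. Since $f$ is bounded and continuous, every fixed interval $\Delta$ satisfies

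$$\mathbb P(e\in\Delta\mid x)=F(\Delta)+\eta\,x'\theta\int_\Delta s\,dF+\varepsilon\{\tilde H_x(\Delta)-F(\Delta)\}+o(\eta).\tag{2.10}$$

The remainder is in $L^1$ and is uniform over $\|\theta\|\le K$.

(iii) *Validation.* Put $T=2r_0K/\{\delta f(0)\}$ and $c_T=f(0)E\{|z|1(|z|>T)\}$. For a unit vector $w$, compute from the second auxiliary sample

$$\hat\theta(w)=\frac1{\eta n_1c_T}\sum_i\operatorname{sign}(w'x_i)1(|w'x_i|>T)1(e_i>0).$$

By (2.10) with $\Delta=(0,\infty)$,

$$|E\hat\theta(w)-w'\theta|\le\frac{r_0\mathbb P(|z|>T)}{c_T}+o(1)\le\frac\delta{2K}+o(1).$$

Let $\tau=\min\{1,\delta^3c_T^2/(8K^2)\}$. For large $n$, Hoeffding's inequality gives

$$\mathbb P\{|\hat\theta(w)-w'\theta|>2\delta/K\}\le2e^{-4\tau p}.$$

Suppose we have a list $\mathcal W$ of $O(e^{2\tau p})$ unit vectors, independent of this sample. Let $\hat w$ maximize $|\hat\theta(w)|$ over the list, and define

$$\hat\beta=\hat\beta_0+\eta\,\hat\theta(\hat w)\hat w.$$

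With probability tending to one, every $\hat\theta(w)$ on the list is within $2\delta/K$ of $w'\theta$. Then $|\hat w'\theta|\ge\max_{\mathcal W}|w'\theta|-4\delta/K$, and so

$$\eta^{-2}\|\hat\beta-\beta\|^2\le\min_{w\in\mathcal W}\{\|\theta\|^2-(w'\theta)^2\}+12\delta.\tag{2.11}$$

(iv) *The list.* Partition $\mathbb R$ into finitely many nondegenerate intervals $\Delta$. Choose them so that the conditional expectation $\bar s$ of $s$ given the partition satisfies $K^4\|s-\bar s\|_2^2\le\delta\tau$. Then define $L$, $\rho_0\in(0,1)$, $\omega$ and $k_0$ by

$$L=1+\frac{r_0}{\min F(\Delta)}+KJ^{1/2},\qquad\Xi(\rho_0)=L^2+1,\qquad\omega=\frac{\delta\tau}{32K^2L},\qquad k_0=2^{\lceil L^2/\omega^2\rceil}.$$

Choose $d\ge1$ with $K^2L^2\rho_0^d\le\delta\tau$.

Call a function *binned* if it is constant in $u$ on each $\Delta$. Let $\Pi$ be the orthogonal projection onto binned polynomials of degree at most $d$ in $z$. For each $k\le k_0$, the ball of radius $L$ in the range of $\Pi$ is compact. Choose a finite set $\mathcal M_k$ of bounded binned functions that approximates it to within $\omega$.

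For $k\le k_0$ and $\varphi\in\mathcal M_k$, form from the main sample

$$\nu_\varphi(dV)\propto\exp\Big\{\eta\sum_{i=1}^n\varphi(V'x_i,e_i)\Big\}\mu(dV).$$

Let $a=(1,0,\dots,0)'\in\mathbb R^k$. Draw $\lceil e^{2\tau p}\rceil$ independent pairs $(t,\zeta)$, with $t$ uniform on $(0,\tau)$ and $\zeta\sim N(0,tpI_p)$ given $t$. The list $\mathcal W$ consists of the directions of all the vectors $\hat a(\nu_\varphi,\zeta)$, with an arbitrary direction for a zero vector. This completes the definition of $\hat\beta$.

(v) *Reduction of $H$ to a profile.* For $u\in\Delta$, put

$$\tilde g(x,u)=\frac\varepsilon\eta\Big\{\frac{\tilde H_x(\Delta)}{F(\Delta)}-1\Big\},\qquad\tilde G=\tilde g+(\theta'x)s.$$

Then $\tilde g$ is a binned profile of radius $r$ in dimension $p$, and both functions have norm at most $L$.

For a subspace $\mathcal U\subset\mathbb R^p$, let $E_{\mathcal U}$ denote conditional expectation given $u$ and the projection of $x$ on $\mathcal U$. Start with a line $\mathcal U$ containing $\theta$. Whenever some subspace $\mathcal U'$ of the same dimension as $\mathcal U$ has

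$$\|E_{\mathcal U+\mathcal U'}\tilde g-E_{\mathcal U}\tilde g\|_2>\omega,$$

replace $\mathcal U$ by $\mathcal U+\mathcal U'$. Each replacement raises $\|E_{\mathcal U}\tilde g\|_2^2$ by more than $\omega^2$ and at most doubles the dimension. So the process stops at a dimension $k\le k_0$.

Choose a frame $V_0$ spanning $\mathcal U$ with $\theta=\alpha V_0a$, where $\alpha=\|\theta\|$. Write $E_{\mathcal U}\tilde g=g_{V_0}$. Then $g$ is a binned profile of radius $r$ in dimension $k$. Put $G=g+\alpha z_1s$, so that $\|G\|_2\le L$. The stopping rule gives

$$|\langle\tilde G-G_{V_0},\phi_V\rangle|\le\omega\|\phi\|_2\tag{2.12}$$

for every $p\times k$ frame $V$ and every square integrable $\phi$.

Take $\varphi\in\mathcal M_k$ within $\omega$ of $\Pi G$, and let $b_i(V)=\varphi(V'x_i,e_i)$. By (2.10), uniformly in $V$,

$$\eta^{-1}Eb_1(V)=\eta^{-1}\langle\varphi,1\rangle+\langle\tilde G,\varphi_V\rangle+o(1).$$

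By (2.12), $\langle\tilde G,\varphi_V\rangle$ is within $2L\omega$ of

$$\langle G_{V_0},(\Pi G)_V\rangle=\langle(\Pi G)_{V_0},(\Pi G)_V\rangle.$$

Since $\Pi G$ has mean zero, (2.10) also shows that $\operatorname{Cov}(b_1(V),b_1(\tilde V))$ is within $3L\omega+o(1)$ of $\langle(\Pi G)_V,(\Pi G)_{\tilde V}\rangle$. Lemma 2.2, with $4L\omega$ in place of $\omega$, gives

$$E\mathcal E_\tau(\nu_\varphi)\le D_\tau(\Pi G,a)+\delta/K^2+o(1).$$

We now remove $\Pi$. Every maximizer in the definition of $P_0$ or $P_\tau$, for $G$ or $\Pi G$, has $\operatorname{tr}\rho+\log\det(I-\rho)\ge-L^2-1$. It therefore satisfies $\rho\preceq\rho_0I$. For such $\rho$, (2.1) gives

$$0\le\xi_G(\rho)-\xi_{\Pi G}(\rho)\le K^2\|s-\bar s\|_2^2+L^2\rho_0^d\le2\delta\tau/K^2.$$

Hence $D_\tau(\Pi G,a)\le D_\tau(G,a)+2\delta/K^2$. Since $\alpha^2D(G,a)=D(G,\alpha a)$, (2.2) and Lemma 2.3 yield

$$\alpha^2E\mathcal E_\tau(\nu_\varphi)\le J^{-1}+B(r)+3\delta+o(1).\tag{2.13}$$

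(vi) *Guessing the hint.* Condition also on the main sample. Call a pair $(t,\zeta)$ *good* if

$$\|\hat a(\nu_\varphi,\zeta)-V_0a\|^2\le(1+\delta)\mathcal E_\tau(\nu_\varphi).$$

If $t$ is uniform and $\zeta$ is a true hint, Markov's inequality shows that the pair is good with probability at least $\delta/2$.

The likelihood ratio of this law to the law sampled in (iv) has second moment at most $e^{\tau p}$. By the Cauchy–Schwarz inequality, each sampled pair is therefore good with probability at least $\delta^2e^{-\tau p}/4$. So some sampled pair is good with probability tending to one.

For a good pair, the squared distance from $\theta$ to the corresponding line is at most $(1+\delta)\alpha^2\mathcal E_\tau(\nu_\varphi)$. Combine this with (2.11) and (2.13), and return to the original sample size. For each $M$, uniformly in $r\le r_0$,

$$\mathcal R_n(\hat\beta;r,M)\le(1+2\delta)\big[(1+\delta)\{J^{-1}+B(r)+3\delta\}+12\delta\big]+o(1).$$

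Finally, for $j=1,2,\dots$, take $r_0=M=j$. Since $B$ is finite and nondecreasing, we can choose $\delta$ and an increasing sequence $N_j$ so that this bound is at most $J^{-1}+B(r)+1/j$ for all $r\le j$ and $n\ge N_j$. Using the $j$th estimator for $N_j\le n<N_{j+1}$ proves (2.9). □

REMARK. The only profile of radius zero is $g=0$. Thus $B(0)=0$, and $\hat\beta$ attains the information bound $p/(nJ)$ at the uncontaminated model.

## 3. Evaluation of the constant.

We keep Conditions F and X. Let $\mathsf H_l$ be the orthonormal Hermite polynomials, and write $h_l=E\,h(z)\mathsf H_l(z)$ for a function $h$ of one normal variable. The first lemma bounds (1.3) by a problem in one dimension.

**LEMMA 3.1.** *Let $g$ be a profile of radius $r$ with $D(g^\circ,m_g)>0$. There is a vector $a$ with $\|a\|\le1$ for which the one-dimensional profile*

$$\check g(t,u)=E_z\,g\big(at+(I-aa')^{1/2}z,\,u\big)$$

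*has $m_{\check g}=D(g^\circ,m_g)^{1/2}$ and $\xi_{\check g^\circ}(q)=\sum_lc_lq^l$, where*

$$c_1\le1,\qquad\sum_{l\ge2}c_lq^l\le\Xi(q)\quad\text{for }0\le q<1.\tag{3.1}$$

PROOF. Write $m=m_g$, $\xi=\xi_{g^\circ}$ and $\Phi=\Phi_{g^\circ}$. Let $\rho$ attain $D=D(g^\circ,m)$.

We first show that the gradient $N=\nabla\xi(\rho)+I-(I-\rho)^{-1}$ of $\Phi$ vanishes, even if $\rho$ is singular. Perturbing $\rho$ by positive matrices and by multiples of itself gives $N\preceq0$ and $\operatorname{tr}(N\rho)=0$. Hence $N\rho=0$. If $\rho w=0$, then $w'Nw=w'\nabla\xi(\rho)w\ge0$ by (2.1), so $Nw=0$. Thus $N=0$.

Take $a=D^{-1/2}(I-\rho)m$. Then $a'(I-\rho)^{-1}a=1$, $\|a\|\le1$ and $m_{\check g}=a'm=D^{1/2}$.

Write $\xi(\rho+qaa')=\sum_lC_lq^l$. When the tensor powers in (2.1) are expanded, every term is nonnegative. The terms containing no factor $\rho$ sum to $\xi(qaa')=\xi_{\check g^\circ}(q)$. Hence $c_l\le C_l$.

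Since $\rho$ is a maximizer,

$$0\ge\Phi(\rho+qaa')-\Phi(\rho)=\sum_{l\ge1}C_lq^l+q\|a\|^2+\log(1-q).$$

Since $N=0$, we have $C_1+\|a\|^2=1$, and (3.1) follows. □

For comparison, let $\psi$ be bounded and nondecreasing, with $\int\psi\,dF=0$ and $\int\psi s\,dF=1$. The *one-step $M$ estimator* is

$$\hat\beta_\psi=\hat\beta_0+n^{-1}\sum_ix_i\psi(e_i),$$

with $\hat\beta_0$ computed on an auxiliary sample as in part (ii) of the preceding proof. Its limiting maximum risk is taken as $n\to\infty$, then $M\to\infty$, then $\delta\to0$.

**LEMMA 3.2.** *The limiting maximum risk of $\hat\beta_\psi$ is*

$$R_\psi(r)=\int\psi^2dF+\frac{r^2}{2\pi}\{\psi(\infty)-\psi(-\infty)\}^2.$$

PROOF. The function $\int\psi(u+t)F(du)$ is Lipschitz in $t$ and equals $t+o(t)$ near zero. Given $\hat\beta_0$, the mean of $(\hat\beta_\psi-\beta)/\eta$ is therefore

$$(\varepsilon/\eta)E\Big\{x\int\psi\,d\tilde H_x\Big\}+o(1).$$

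The expectation has norm at most $\{\psi(\infty)-\psi(-\infty)\}/(2\pi)^{1/2}$. Large outliers with the sign of the first coordinate of $x$ approach this bound.

The trace of the covariance is $p^{-1}E\|x\|^2\psi(e)^2+o(1)$, which tends to $\int\psi^2dF$. Fourth moments are bounded, so the truncation disappears as $M\to\infty$. □

**THEOREM 2.** (a) *For $f(u)=e^{-|u|}/2$, we have $J=1$ and*

$$B(r)=\max\Big\{h_1^2:\ |h|\le r,\ \sum_{l\ge2}h_l^2q^l\le\Xi(q)\text{ for }0\le q<1\Big\}.\tag{3.2}$$

*Define*

$$r_*=\Big\{\frac\pi2\inf_{0<q<1}\frac{-q-\log(1-q)}{\arcsin q-q}\Big\}^{1/2}\approx3.15.$$

*Then $B(r)=2r^2/\pi$ for $r\le r_*$, and $B(r)<2r^2/\pi$ for $r>r_*$. The one-step $L_1$ estimator, given by $\psi=\operatorname{sign}$, is thus asymptotically minimax if and only if $r\le r_*$.*

(b) *For every $f$ satisfying Condition F, with $J_1=\int|f'|$,*

$$B(r)\sim\frac{r^2}{4J_1^2\log r},\qquad\frac{\inf_\psi R_\psi(r)}{J^{-1}+B(r)}\ge\Big(\frac8\pi+o(1)\Big)\log r\qquad\text{as }r\to\infty.$$

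(c) *For standard normal errors, $B(r)\sim(8/\pi)r^2\log(1/r)$ as $r\to0$. Huber's $\psi$ with cut-off $2\{\log(1/r)\}^{1/2}$ satisfies $R_\psi(r)-1\sim B(r)$.*

PROOF. (a) Here $s=\operatorname{sign}u$. Replace $g$ by its conditional expectation given $(z,\operatorname{sign}u)$. This leaves $m_g$ unchanged, and replaces the Gaussian experiment for $g^\circ$ by a projection of it. By (2.6) and (2.2), $D(g^\circ,m_g)$ cannot decrease.

The new profile is $\operatorname{sign}u$ times a function of $z$ bounded by $r$. So in Lemma 3.1, $\check g=h(t)\operatorname{sign}u$ with $|h|\le r$, $m_{\check g}=h_1$, and $c_l=h_l^2$ for $l\ge2$. This proves "$\le$" in (3.2).

Conversely, let $h$ be feasible in (3.2), and take $g=c\,h(z)\operatorname{sign}u$ with $0<c<1$. Then zero is the only maximizer of $\Phi_{g^\circ}$, so $B(r)\ge c^2h_1^2$. Let $c\to1$. The feasible set is weakly compact in $L^2$, so the maximum is attained.

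Now $|h_1|\le r(2/\pi)^{1/2}$, with equality only for $h=\pm r\operatorname{sign}$. For this function,

$$\sum_{l\ge2}h_l^2q^l=\frac{2r^2}\pi(\arcsin q-q),$$

so it is feasible exactly when $r\le r_*$. Finally, Lemma 3.2 gives $R_{\operatorname{sign}}(r)=1+2r^2/\pi$.

(b) For the lower bound, put $T=2(\log r)^{1/2}$ and $\alpha=r/(TJ_1)$. Let $h(z)$ be $z$ clipped at $\pm T$. Then

$$g=\alpha\{h(z)s(u)+T|s(u)|\}-r$$

is a profile of radius $r$, with $m_g=\alpha h_1\sim\alpha$. Since $E\{h(z)-z\}^2\le e^{-T^2/2}=r^{-2}$,

$$\xi_{g^\circ}(q)-\xi_{g^\circ}(0)=\alpha^2J\sum_{l\ge2}h_l^2q^l\le\frac{Jq^2}{T^2J_1^2}.$$

For large $r$ this is less than $\Xi(q)$ for all $q>0$. Hence $B(r)\ge m_g^2\sim r^2/(4J_1^2\log r)$.

For the upper bound, take $\check g$ from Lemma 3.1 and write $m=m_{\check g}$. The function

$$\int\operatorname{sign}(s(u))\,\check g(t,u)\,F(du)=mJ_1t+h(t)$$

takes its values in an interval of length $2r$. Here $h=\int\operatorname{sign}(s)\check g^\circ dF$, so $h_l^2\le c_l$ by the Cauchy–Schwarz inequality.

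Fix $0<q<1$ and average over $t\sim N(qy,1-q^2)$. The result, $mJ_1qy+\sum_lh_lq^l\mathsf H_l(y)$, lies in the same interval. By (3.1) and Mehler's formula,

$$\Big|\sum_{l\ge1}h_lq^l\mathsf H_l(y)\Big|^2\le\sum_{l\ge1}c_lq^l\sum_{l\ge0}q^l\mathsf H_l(y)^2\le\frac{-\log(1-q)}{(1-q^2)^{1/2}}\,e^{y^2/2}.$$

Comparing the values at $y$ and $-y$ gives $mJ_1qy\le r+C(q)e^{y^2/4}$. Take $y=2(q\log r)^{1/2}$, and let $r\to\infty$ and then $q\to1$. This proves the first assertion.

For the second, note that $1=\int\psi s\,dF\le J_1\{\psi(\infty)-\psi(-\infty)\}/2$. Hence $R_\psi(r)\ge2r^2/(\pi J_1^2)$ for every $\psi$.

(c) For Huber's $\psi$ with the stated cut-off, Lemma 3.2 gives

$$R_\psi(r)=1+O(r^2)+\{8/\pi+o(1)\}r^2\log(1/r).$$

By Theorem 1, this is an upper bound for $1+B(r)$.

For the lower bound, fix $0<c<1$ and put $T=2\{c\log(1/r)\}^{1/2}$. Take

$$g=r\Big\{\frac{1(u\operatorname{sign}z>T)}{1-F(T)}-1\Big\}.$$

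Then $m_g\ge rT(2/\pi)^{1/2}$ and $\|g^\circ\|_2^2\le r^2/\{1-F(T)\}\to0$. Every maximizer $q$ of $\Phi_{g^\circ}$ satisfies $\Xi(q)\le\|g^\circ\|_2^2$, and so tends to zero. Hence $B(r)\ge\{8c/\pi+o(1)\}r^2\log(1/r)$. Let $c\to1$. □

REMARK. For normal errors we do not know whether one-dimensional profiles suffice in (1.3). The proof of Theorem 1 also uses the clean design in an essential way: only a fraction $\varepsilon$ of the points with $|w'x|>T$ can be outliers on average, and this is what makes validation nearly unbiased. We do not determine the constant when the design is contaminated.

## REFERENCES

BICKEL, P. J. (1984). Robust regression based on infinitesimal neighbourhoods. *Ann. Statist.* **12** 1349–1368.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

CHEN, H.-B., MOURRAT, J.-C. and XIA, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* **5** 1161–1189.

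DALALYAN, A. S. and MINASYAN, A. (2022). All-in-one robust estimator of the Gaussian mean. *Ann. Statist.* **50** 1193–1219.

DIAKONIKOLAS, I., GAO, C., KANE, D. M., PENSIA, A. and XIE, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A. and PITTAS, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression. arXiv:2312.01547.

DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Foundations of Computer Science* 73–84.

DONOHO, D. L. and MONTANARI, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

FRIEZE, A. and KANNAN, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

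GAO, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26** 1139–1170.

HE, X. and PORTNOY, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

HUBER, P. J. (1983). Minimax aspects of bounded-influence regression (with discussion). *J. Amer. Statist. Assoc.* **78** 66–80.

KRZAKALA, F., XU, J. and ZDEBOROVÁ, L. (2016). Mutual information in rank-one matrix estimation. In *Proc. IEEE Information Theory Workshop* 71–75.

LESIEUR, T., MIOLANE, L., LELARGE, M., KRZAKALA, F. and ZDEBOROVÁ, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. In *Proc. IEEE Internat. Symp. Information Theory* 511–515.

RIEDER, H. (1994). *Robust Asymptotic Statistics*. Springer, New York.

TALAGRAND, M. (2006). Free energy of the spherical mean field model. *Probab. Theory Related Fields* **134** 339–382.

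VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.
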